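# Trading Smoothness for Overlap in Causal Inference Involving Semi-Continuous Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal structural models for a semi-continuous exposure are often fitted with a two-part propensity score, logistic for exposure status and normal for log dose. Under the normal model, individuals with extreme scores are almost never seen near the reference dose, so their outcomes must be extrapolated. For normal covariates, we determine exactly how much smoothness of the dose–response curves can compensate for this. A class of curves defined by derivative bounds enters through one number $s$. If the dose model has residual variance $\sigma^2$ and $R^2>1/2$, the minimax error for both the dose effect and the status effect is $n^{-\kappa+o(1)}$, where $\sinh(2\kappa\omega)/\sinh\omega=2(1-\kappa)(1-R^2)/R^2$ and $\cosh\omega=1+s^2/\sigma^2$. Analyticity in a strip leaves the exponent unchanged, log-normal variation in susceptibility improves it, and band-limited curves give $n^{-1/2+o(1)}$. The exponent is attained by a two-stage estimator whose weights have a deconvolved numerator. We also find the exact exponent when the structural model is only a working model, which is strictly smaller. The main theorem holds for any fixed number of exposures.

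## 1 Introduction

### 1.1 Background

Many exposures in public health are zero for part of the population and vary continuously in the rest. Two effects are then of interest: the effect of raising the dose, and the effect of a reference dose against no exposure. Wang et al. (2025) express both as coefficients of a marginal structural model (MSM; Robins et al., 2000). They estimate them in two stages with a two-part propensity score (PS; see also Akkaya Hocagil et al., 2021). Regression adjustment lets them avoid inverse density weights, which are known to be unstable (Naimi et al., 2014).

Their approach succeeds under an additive outcome model, in which covariates do not modify the effect. An MSM makes no such restriction. It constrains only the population average of the covariate-specific curves, and that average includes people whose predicted dose is far from the reference dose. For these people the curve must be extrapolated. It is natural to hope that biological dose–response curves are smooth enough for this to be done well. We ask how smooth they must be, and what accuracy each degree of smoothness buys.

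Khan and Tamer (2010) showed that weak overlap slows estimation at a rate governed by relative tail weights, and Ma and Wang (2020) developed inference for trimmed weights. Mou et al. (2023), following Donoho and Liu (1991), bound the risk for a prespecified functional by a modulus of continuity. They attain the bound when the outcome regression lies in a reproducing kernel Hilbert ball. Kim and Wang (2026) obtain minimax dose–response rates under a bounded coverage ratio, which the normal dose model violates. A recent preprint (arXiv:2612.45279) gives minimax rates for a binary treatment when effects must be extrapolated beyond the region of overlap. Batenkov et al. (2019) study extrapolation of a single entire function from windowed samples.

Two features separate our problem from these. The outcome regression may be arbitrarily rough in the covariates. Also, an MSM coefficient equals infinitely many different functionals of the dose–response curve, and an estimator may target any of them, changing its choice with $n$. A lower bound must therefore conceal a perturbation whose population average is *exactly* of the parametric form.

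In this article we find the exact minimax exponent for classes defined by general sequences of derivative bounds. Without smoothness, the answer follows from a tail calculation of the Khan–Tamer type, and we include it as an endpoint. The contribution is the exponent for smooth classes, the estimator that attains it, and the matching lower bound. To our knowledge these are new.

Section 1.2 describes the result for one exposure. Section 2 sets out the model, and Section 3 gives the estimator and the main theorems. Section 4 treats misspecification of the MSM, and Section 5 concludes. Proofs are in the appendices.

### 1.2 Prenatal Alcohol Exposure as a Motivating Example

Let $A$ indicate drinking during pregnancy and let $D$ be the log dose among drinkers. For a reference log dose $c$, the MSM of Wang et al. (2025) is
$$E\{Y(a,d)\}=\psi_0+\psi_{11}a(d-c)+\psi_{12}a. \tag{1}$$
Their dose model is $D\mid(A=1,X)\sim N\{m(X),\sigma^2\}$ with $m$ linear. Write $R^2=\operatorname{var}m(X)/\{\operatorname{var}m(X)+\sigma^2\}$.

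The same intake has different effects in different people. A classical description is log-normal susceptibility (Bliss, 1934): the response depends on an effective log dose $d+sZ$, with $Z$ an independent standard normal variable. However rough the response to the effective dose is, averaging over $Z$ makes the response to $d$ smooth.

When $R^2>1/2$, Theorem 1 shows that the minimax error for $\psi_{11}$ and for $\psi_{12}$ is $n^{-\kappa+o(1)}$, where $\kappa\in(0,1/2)$ solves
$$\frac{\sinh(2\kappa\omega)}{\sinh\omega}=2(1-\kappa)\frac{1-R^2}{R^2},\qquad \cosh\omega=1+\frac{s^2}{\sigma^2}. \tag{2}$$
The root increases from $1-R^2$ at $s=0$ to $1/2$ as $s\to\infty$. Table 1 evaluates it for the two exposure models in the simulations of Wang et al. (2025).

**Table 1.** Minimax exponents under the MSM. Exponents without the MSM (Theorem 3) are in parentheses.

| Exposure model | $R^2$ | $s=0$ | $s=\sigma$ | $s=3\sigma$ | $s=\infty$ |
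|---|---|---|---|---|---|
| 1 | 0.777 | 0.223 | 0.259 (0.243) | 0.340 (0.298) | 0.5 |
| 2 | 0.592 | 0.408 | 0.426 (0.415) | 0.453 (0.433) | 0.5 |

## 2 Causal Analysis under Semi-Continuous Exposures

### 2.1 Notation, Potential Outcomes, and Causal Estimands

We allow $K\ge1$ exposures, such as several substances. The *pattern* $A\in\mathcal A\subset\{0,1\}^K$ records which exposures are positive, and $D\in\mathbb R^{|A|}$ holds their logarithms. We treat $\mathbb R^0$ as a point of measure one. The data are $n$ independent copies of $(X,A,D,Y)$, where $X$ denotes baseline covariates.

The MSM is
$$E\{Y(a,d)\}=b_a(d)'\psi,\qquad |\psi|\le C_\psi, \tag{3}$$
where $b_a$ is a known vector of polynomials and $C_\psi>0$. The target is $\ell'\psi$ for a given $\ell\ne0$. Let $\mathcal L_a$ be the linear span of the vectors $b_a(d)$ as $d$ varies. We assume that these subspaces together span the parameter space.

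### 2.2 Model Assumptions

Write $\mu_a(d,x)=E\{Y(a,d)\mid X=x\}$ and $r_a(d,x)=\mu_a(d,x)-b_a(d)'\psi$. Then (3) says that $Er_a(d,X)=0$ for all $a$ and $d$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density.

**Assumption 1 (Consistency and exchangeability).** $Y=Y(A,D)$, $E(Y\mid A,D,X)=\mu_A(D,X)$, and $\operatorname{var}(Y\mid A,D,X)\le\sigma_Y^2$ for a constant $\sigma_Y>0$.

**Assumption 2 (Two-part propensity score).** $X\sim N(0,I_p)$, and the density of $(A,D)$ given $X=x$ is
$$f(a,d\mid x)=\pi_a(d,x)\,\varphi_{\Sigma_a}\{d-m_a(x)\},\qquad m_a(x)=m_{a0}+G_ax,$$
where $\Sigma_a$ is positive definite and $e^{-C(1+|d|+|x|)}\le\pi_a(d,x)\le1$.

Assumption 2 holds in the *logistic–normal model*. In this model each status follows a logistic regression, and each log dose a normal linear regression, on $X$ and the earlier exposures. For $K=1$ it is the model of Wang et al. (2025), with normal covariates standardized.

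To describe smoothness, fix bounds $M_0,M_1,\ldots\in(0,\infty]$. We take $M_0$ finite, and once one bound is infinite so are all later ones. For a function $r$ of the dose, let
$$\|r\|_M=\sup_{N:\,M_N<\infty}\ \sup_{d,\ |e|=1}|\partial_e^Nr(d)|/M_N,$$
where $\partial_e$ is the derivative in direction $e$. The norm is infinite unless $r\in C^N$ for all such $N$.

**Assumption 3 (Smoothness in dose).** $\|r_a(\cdot,x)\|_M\le1+|x|$ for all $a$ and $x$, and the limit
$$s=\lim_{N\to\infty}\big(\sqrt{N!}/M_N\big)^{1/N}\in[0,\infty]$$
exists.

No continuity in $x$ is required. We call $s$ the *smoothness index*. Its values for familiar classes are as follows.

- Classes with no derivatives, or finitely many, have $s=0$.
- Curves analytic in a strip, with $M_N=C^{N+1}N!$, also have $s=0$.
- Log-normal susceptibility gives $M_N=Cs^{-N}\sqrt{N!}$, with index $s$.
- Band-limited curves, with $M_N=C^{N+1}$, have $s=\infty$.

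### 2.3 Minimax Error and the Exponent of a Pattern

Let $\mathcal P$ be the set of laws satisfying (3) and Assumptions 1–3, with the PS and all constants fixed. The minimax error $\varepsilon_n(\ell)$ is the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon$ of $\ell'\psi$ with probability at least $0.9$ throughout $\mathcal P$.

For a pattern with $|a|\ge1$, rotate the doses so that $\Sigma_a=\operatorname{diag}(\sigma_j^2)$. This leaves the assumptions unchanged. Define
$$B_\theta=\operatorname{diag}\left\{\frac{\sinh(\theta\omega_j)}{\sigma_j^2\sinh\omega_j}\right\},\qquad\cosh\omega_j=1+\frac{s^2}{\sigma_j^2}. \tag{4}$$
We use the limits $B_\theta=\theta\Sigma_a^{-1}$ at $s=0$, and $B_\theta=0$ at $s=\infty$ for $\theta<1$. With $\|\cdot\|$ the operator norm, put
$$\kappa_a=\sup\{\kappa\in[0,\tfrac12):\ \|G_a'B_{2\kappa}G_a\|<2(1-\kappa)\},\qquad\tau_a^2=\|G_a'\Sigma_a^{-1}G_a\|.$$
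For the unexposed pattern, set $\kappa_0=1/2$ and $\tau_0=0$. Finally, let
$$\kappa(\ell)=\max\Big\{\kappa:\ \ell\in\sum_{a:\,\kappa_a\ge\kappa}\mathcal L_a\Big\}. \tag{5}$$

In model (1), $\tau_1^2=R^2/(1-R^2)$, and both $\psi_{11}$ and $\psi_{12}$ have exponent $\kappa_1$. This equals $1/2$ if $R^2\le1/2$, and solves (2) if $R^2>1/2$ and $0<s<\infty$.

## 3 A Framework for Two-Stage Estimation

Fix $0<\kappa<\kappa(\ell)$ and $\theta\in(2\kappa,2\kappa(\ell))$. Write $\ell=\sum_a\ell_a$ with $\ell_a\in\mathcal L_a$, using only patterns with $\kappa_a\ge\kappa(\ell)$. We estimate each $\ell_a'\psi$ and add the results. Fix one such pattern and drop its subscript from $b,G,m,\Sigma$ and $\pi$.

Suppose first that $s>0$ and $|a|\ge1$. By continuity there is a working index $s_0\in(0,s)$ for which
$$\|G'B_\theta G\|<2-\theta. \tag{6}$$
Whenever a working index is in use, $\omega_j$ and $B_\theta$ are computed from (4) with $s_0$ in place of $s$. Put
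$$l_j^2=\sigma_j^2\sinh\omega_j,\qquad V_\theta=\operatorname{diag}\{l_j^2\tanh(\theta\omega_j/2)\},\qquad\gamma_\theta(u)=e^{-u'B_\theta u/2}.$$
Let $P_\theta$ denote convolution with $N(0,V_\theta)$. Note that $V_1=s_0^2I$, that $B_1=\Sigma^{-1}$, and that each $P_\theta$ is a bijection on polynomials.

### 3.1 Stage I: The Numerator

Let $\tilde b=P_\theta P_1^{-1}b$. Since $v'\tilde b\equiv0$ exactly when $v'b\equiv0$, the matrix $\int_{|u|\le1}\tilde b\tilde b'\,du$ has range $\mathcal L_a$. We can therefore choose $v$ so that
$$h(u)=v'\tilde b(u)\,I(|u|\le1)\quad\text{satisfies}\quad\int h\tilde b\,du=\ell_a.$$
Set $g=P_\theta h$.

The function $g$ weights the *effective* dose. On the scale of the observed dose, the corresponding numerator is the formal deconvolution $P_1^{-1}P_\theta h$, which is not a finite measure. It is legitimate because the MSM fixes the shape of the average curve.

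### 3.2 Stage II: Extrapolating Weights

Let $\mathsf h_0,\mathsf h_1,\ldots$ be the orthonormal Hermite functions. For a multi-index $k$, define
$$e_k(u)=\prod_jl_j^{-1/2}\mathsf h_{k_j}(u_j/l_j),\qquad\lambda_k=e^{-\sum_j\omega_j(k_j+1/2)},\qquad g_k(x)=\int g(u)\,e_k\{u-m(x)\}\,du.$$
The estimator of $\ell_a'\psi$ is $n^{-1}\sum_iI(A_i=a)\,w(D_i,X_i)\,Y_i$, where
$$w(d,x)=\frac{\det(2\pi\Sigma)^{1/2}}{\pi(d,x)}\sum_{k:\ n\lambda_k\ge e^{|x|^2/2}}\frac{g_k(x)}{\lambda_k}\,(P_1e_k)\{d-m(x)\}. \tag{7}$$
Fewer terms are retained for individuals with rare covariate values.

If $s=0$ or $a=0$, we instead take a bounded $h$ on the unit ball with $\int hb=\ell_a$, and use the trimmed weight
$$w(d,x)=\frac{h(d)}{f(a,d\mid x)}\,I\{f(a,d\mid x)\ge n^{\theta/2-1}\}. \tag{8}$$

### 3.3 Minimax Rates

**Theorem 1.** *Under (3) and Assumptions 1–3, $\varepsilon_n(\ell)=n^{-\kappa(\ell)+o(1)}$. More precisely:*

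*(a) If $\kappa<\kappa(\ell)$, the two-stage estimator is within $n^{-\kappa}$ of $\ell'\psi$ with probability tending to one, uniformly over $\mathcal P$. In the logistic–normal model this remains true when the PS is fitted by maximum likelihood on one half of the sample and the estimator is computed on the other half.*

*(b) If $\kappa>\kappa(\ell)$, then $\varepsilon_n(\ell)\ge n^{-\kappa}$ for all large $n$. Moreover, for every sequence of estimators $\hat T_n$ there is a single law in $\mathcal P$ under which $\limsup_n\Pr(|\hat T_n-\ell'\psi|\ge n^{-\kappa})\ge1/2$.*

Smoothness can thus bring the exponent up to $1/2$. The next theorem shows that it never restores the root-$n$ rate itself.

**Theorem 2.** *Suppose also that $\inf_{N\ge1}M_N^{1/N}>0$. If $\ell\in\sum_{a:\,\tau_a^2<1}\mathcal L_a$, then $\varepsilon_n(\ell)=O(n^{-1/2})$. Otherwise $n^{1/2}\varepsilon_n(\ell)\to\infty$.*

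The extra condition excludes only additive models. If it fails, Kolmogorov's inequality
$$\sup|r'|\le2(\sup|r|)^{1-1/N}(\sup|r^{(N)}|)^{1/N}$$
forces every $r_a$ to be constant in $d$. Theorems 1 and 2 are proved in Appendices A–D.

The lower bounds can be centred at any additive model with normal errors in the interior of $\mathcal P$. Hence a confidence interval that is valid throughout $\mathcal P$ is long even when there happens to be no effect modification. By Theorem 1(b), when $R^2>1/2$ the root-$n$ theory of Wang et al. (2025) cannot be extended from their additive model to (1) alone, by any estimator.

The index $s$ need not be known. Build estimators $\hat T_i$ for a finite grid $0=s_1<s_2<\cdots$, with guaranteed errors $n^{-\kappa^{(i)}}$. Following Lepski (1990), select the largest $i$ such that $|\hat T_i-\hat T_j|\le2n^{-\kappa^{(j)}}$ for all $j<i$. If $s\ge s_i$, index $i$ qualifies with probability tending to one, so the selected estimator has error at most $3n^{-\kappa^{(i)}}$.

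### 3.4 Several Exposures

Suppose that the $K$ log doses share one score $m(X)$ and have independent errors of variance $\sigma^2$. Let $\tau^2=\operatorname{var}m(X)/\sigma^2$. A pattern with $J$ exposures then has the single-exposure exponent, with $\tau^2$ replaced by $J\tau^2$.

Let all patterns occur, and let the MSM contain the terms $\prod_{j\in S}a_j$ and $\prod_{j\in S}a_jd_j$. By (5), the coefficient of $\prod_{j\in S}a_jd_j$ has the exponent for $J=|S|$. If instead everyone is always exposed, every coefficient has the exponent for $J=K$. The mass at zero therefore keeps the exponent of each main effect from deteriorating as exposures are added.

## 4 Implications of Structural Model Misspecification

An MSM is often treated as a working model, and the target is then a projection of the true curve (Neugebauer and van der Laan, 2007). Take $K=1$ with the terms in (1), and let $\mathcal P^\circ$ be $\mathcal P$ without the constraint $Er_a(d,X)=0$. Consider
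$$\int E\{Y(1,d)-Y(0,0)\}\,H(\mathrm dd). \tag{9}$$
Here $H$ is a non-zero finite signed measure with compact support, of constant sign near each end of its support. This covers the reference-dose effect, a contrast between two doses, and least-squares projections over a bounded dose range.

**Theorem 3.** *Let $R^2>1/2$ and $0<s<\infty$. The minimax error for (9) over $\mathcal P^\circ$ is $n^{-\kappa^\circ+o(1)}$, where*
$$1-\frac{\tanh\{(1/2-\kappa^\circ)\omega\}}{\tanh(\omega/2)}=2(1-\kappa^\circ)\frac{1-R^2}{R^2}.$$
*Furthermore, $1-R^2<\kappa^\circ<\kappa_1<1/2$.*

The proof is in Appendix E. All these targets share one exponent, so averaging over a dose range does not improve on a single dose. Assuming that the MSM is correct improves the error by a power of $n$. No estimator can realize that gain while remaining equally accurate for a projection when the MSM fails.

## 5 Discussion

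We have obtained the exact rate at which smoothness in dose can be exchanged for overlap under a logistic–normal propensity score. The exponent responds only to derivative bounds that grow no faster than $C^N\sqrt{N!}$. This is the scale produced by log-normal susceptibility.

The results have limits. They determine exponents and leave factors $n^{o(1)}$ open, and these factors may matter at the sample sizes of cohort studies. The upper bounds require a correctly specified PS, and we have not studied the estimator numerically. The formulas depend on normal tails for the covariates and the dose errors. Finding the exponents for other tails, and constructing doubly robust versions of (7), remain open problems.

## Appendix A. Preliminary Results

Fix a pattern with $|a|\ge1$ and a working index $s_0\in(0,\infty)$. Below, $C$ denotes a constant and $L$ a constant times a power of $\log n$. Both may change from line to line.

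We use standard properties of Hermite functions (Thangavelu, 1993). The $e_k$ are uniformly bounded and form an orthonormal basis of $L^2$. Each of $u_je_k$ and $\partial_je_k$ is a combination of the two functions whose $j$th index is $k_j\pm1$, with coefficients $O\{(1+|k|)^{1/2}\}$. In particular, $\int(1+|u|)^N|e_k|\,du$ grows polynomially in $|k|$ for each $N$.

The first lemma is a form of Mehler's formula. At $\theta=1$ it gives the known spectrum of the Gaussian kernel under a normal design (Zhu et al., 1998).

**Lemma 1.** *For $0<\theta\le1$, we have $P_\theta(\gamma_\theta P_\theta e_k)=\lambda_k^\theta e_k$. The functions $\lambda_k^{-\theta/2}P_\theta e_k$ form an orthonormal basis of $L^2(\gamma_\theta\,du)$.*

*Proof.* Mehler's formula states that
$$\sum_{i\ge0}e^{-z(i+1/2)}\mathsf h_i(y)\mathsf h_i(\tilde y)=e^{-\tanh(z/2)y^2/2}\,\varphi_{\sinh z}(y-\tilde y)\,e^{-\tanh(z/2)\tilde y^2/2}.$$
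The Fourier transform commutes with the operator having this kernel, and it exchanges multiplication with convolution. So the same operator is convolution with $N\{0,\tanh(z/2)\}$, then multiplication by $e^{-y^2\sinh(z)/2}$, then the same convolution. Take $z=\theta\omega_j$, rescale by $l_j$, and form products over $j$.

This proves the identity, and orthonormality follows because $P_\theta$ is self-adjoint. If $F$ is orthogonal in $L^2(\gamma_\theta)$ to all $P_\theta e_k$, then $P_\theta(\gamma_\theta F)=0$, so $F=0$. ∎

**Lemma 2.** *(i) If $s_0>s$, then $\|P_1\nu\|_M\le C\sup|\nu|$. (ii) If $s_0<s$, then every $r$ with $\|r\|_M<\infty$ equals $P_1\nu$ for some $\nu$ with $\sup|\nu|\le C\|r\|_M$. If $r$ depends on $x$ as in Assumption 3 and $Er(d,X)\equiv0$, then $E\nu(u,X)\equiv0$.*

*Proof.* (i) Differentiating the normal density and applying Cauchy–Schwarz gives $|\partial_e^NP_1\nu|\le s_0^{-N}\sqrt{N!}\,\sup|\nu|$. Since $s_0>s$, we have $s_0^{-N}\sqrt{N!}\le CM_N$.

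(ii) Take $\|r\|_M\le1$ and $s_0<s_2<s_1<s$. Then $M_N\le Cs_1^{-N}\sqrt{N!}$, so $r$ extends to an entire function. Taylor's formula and Cauchy–Schwarz give
$$|r(u+\mathrm iy)|\le C\sum_N\frac{(|y|/s_1)^N}{\sqrt{N!}}\le Ce^{|y|^2/(2s_2^2)}.$$
As in Stefanski (1989), put $\nu(u)=Er(u+\mathrm is_0Z)$ with $Z$ standard normal. This function is real and bounded. For an independent copy $\tilde Z$, the vector $\tilde Z+\mathrm iZ$ is circularly symmetric, so the mean value property gives $P_1\nu=r$. If $Er(\cdot,X)$ vanishes, so does its entire extension, and hence so does $E\nu(\cdot,X)$. ∎

## Appendix B. Proof of Theorem 1(a)

### B.1 Extrapolating Weights

Let $s_0<s$. By Lemma 2(ii), $\mu_a(\cdot,x)=P_1\nu(\cdot,x)$, where $\nu$ grows at most polynomially in $(u,x)$. Under the MSM, $E\nu(\cdot,X)=P_1^{-1}b'\psi$. The choice of $h$ then gives
$$\int g(u)\,E\nu(u,X)\,du=\ell_a'\psi.$$

**Lemma 3.** *Let $0<\theta<1$ and let $g=P_\theta h$ be a Schwartz function. Suppose that, for some $\epsilon>0$,*
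$$\int\frac{h(u)^2}{\gamma_\theta\{u-m(x)\}}\,du\le Ce^{(1-\theta/2-\epsilon)|x|^2}. \tag{B.1}$$
*Then the estimator with weight (7) has mean squared error at most $n^{-\theta+o(1)}$ for $\int g\,E\nu(\cdot,X)$, uniformly over the model. The MSM constraint is not needed.*

For the $h$ of Section 3.1, condition (B.1) follows from (6).

*Proof.* Since $g_k(x)=\int h(u)(P_\theta e_k)\{u-m(x)\}\,du$, Lemma 1 shows that the left side of (B.1) equals $\sum_k\lambda_k^{-\theta}g_k(x)^2$. Put
$$\eta(x)=e^{|x|^2/2}/n,\qquad\nu_k(x)=\int\nu(u,x)\,e_k\{u-m(x)\}\,du.$$
Then $|\nu_k(x)|\le C(1+|x|)^C(1+|k|)^C$, and $\int g\,\nu(\cdot,x)=\sum_kg_k\nu_k$.

*Bias.* By Lemma 1 with $\theta=1$,
$$E\{I(A=a)wY\mid X=x\}=\sum_{\lambda_k\ge\eta(x)}g_k\nu_k.$$
Grouping indices by the integer part of $\log\lambda_k$ shows that $\sum_{\lambda_k<\eta}\lambda_k^\theta(1+|k|)^C\le L\eta^\theta$ whenever $\eta\ge1/n$. By Cauchy–Schwarz and (B.1), the conditional bias is at most
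$$\Big(\sum_k\lambda_k^{-\theta}g_k^2\Big)^{1/2}\Big(\sum_{\lambda_k<\eta(x)}\lambda_k^\theta\nu_k^2\Big)^{1/2}\le Ln^{-\theta/2}(1+|x|)^Ce^{(1-\epsilon)|x|^2/2}.$$
Its expectation is at most $Ln^{-\theta/2}$.

*Variance.* Let $w_0=\pi(d,x)w$. By Lemma 1 and (B.1),
$$\int w_0^2\,\varphi_\Sigma\{d-m(x)\}\,\mathrm dd=C\sum_{\lambda_k\ge\eta(x)}\frac{g_k^2}{\lambda_k}\le\eta(x)^{\theta-1}\,Ce^{(1-\theta/2-\epsilon)|x|^2}=Cn^{1-\theta}e^{(1/2-\epsilon)|x|^2}.$$
This has expectation $O(n^{1-\theta})$.

The second moment of $I(A=a)wY$ has the extra factor $E(Y^2\mid a,d,x)/\pi(d,x)\le e^{C(1+|d|+|x|)}$ inside the integral. The function $w_0$ vanishes unless $|x|^2\le2\log n$, and it is bounded by a power of $n$. On $|d-m(x)|\le C_1(\log n)^{1/2}$ the extra factor is $n^{o(1)}$. The remaining region contributes $o(1)$ if $C_1$ is large. The variance of the estimator is therefore at most $n^{-\theta+o(1)}$. ∎

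### B.2 Trimmed Weights

Let $0<\theta\le1$ and $\zeta=\theta/(2-\theta)$, and suppose that $\zeta\tau_a^2<1$. When $s=0$ this is condition (6), and when $a=0$ it is automatic. Then
$$\sup_{|d|\le1}E\{(1+|X|)^2f(a,d\mid X)^{-\zeta}\}<\infty.$$
Write $t=n^{1-\theta/2}$. The estimator with weight (8) has bias $O(t^{-\zeta})$ and variance $O(t^{1-\zeta}/n)$. Its mean squared error is therefore $O(n^{-\theta})$.

Since $\theta>2\kappa$, Chebyshev's inequality proves Theorem 1(a) for a known PS.

### B.3 Estimated Propensity Scores

Let $\alpha$ be the logistic–normal parameter. Let $Q_\alpha$ be the law of the second half of the sample, with the conditional law of $Y$ held fixed. Condition (6) is strict, so the preceding bounds hold uniformly over a neighbourhood of $\alpha$.

Condition on the estimate $\hat\alpha$ from the first half, and let $\mathcal E$ be the event that the error exceeds $n^{-\kappa}$. The conditions on $\mu_a$ and the value of $\psi$ do not involve $\alpha$. Hence $Q_{\hat\alpha}(\mathcal E)=o_p(1)$.

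The score for $\alpha$ is bounded by a quadratic in $(d,x)$. So for $\hat\alpha$ near $\alpha$, the $\chi^2$ divergence per observation is at most $C|\hat\alpha-\alpha|^2$. By Cauchy–Schwarz and root-$n$ consistency of $\hat\alpha$,
$$Q_\alpha(\mathcal E)\le Q_{\hat\alpha}(\mathcal E)^{1/2}\exp(Cn|\hat\alpha-\alpha|^2)=o_p(1).$$
Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 1(b)

### C.1 Reduction to Two Laws

For a function on pattern $a$, write
$$\|\delta\|_*^2=E\int\delta(d,X)^2\varphi_{\Sigma_a}\{d-m_a(X)\}\,\mathrm dd.$$
Suppose that $\ell'v=1$ and $E\delta_a(d,X)=b_a(d)'v$ for all $a$ and $d$. Compare the laws with $\mu_a=0$ and $\mu_a=\Delta\delta_a$, both with $N(0,\sigma_Y^2)$ errors. Their targets differ by $\Delta$.

Both laws lie in $\mathcal P$ if $\Delta$ and $\Delta\sup_x\|\delta_a(\cdot,x)-b_a'v\|_M$ are small enough. Since $\pi_a\le1$, the Kullback–Leibler divergence between the samples is at most
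$$\frac{n\Delta^2}{2\sigma_Y^2}\sum_a\|\delta_a\|_*^2. \tag{C.1}$$
If this is at most $1/2$, Pinsker's inequality and Le Cam's two-point argument give $\varepsilon_n(\ell)\ge\Delta/2$.

### C.2 Concealing a Polynomial

The next lemma is the main step. We write a polynomial as a telescoping integral of Hermite partial sums whose centre moves with the covariate. Differentiation leaves only the terms at the cut-off, and the data can barely detect these. The device was suggested by logarithmic convexity proofs of Hardy's uncertainty principle (Escauriaza et al., 2008).

**Lemma 4.** *Let $0<\theta<1$ and $\|G'B_\theta G\|\ge2-\theta$. For every scalar polynomial $b$ and every large $n$, there is a function $\nu(u,x)$ such that*
$$E\nu(\cdot,X)=P_1^{-1}b,\qquad\sup|\nu-P_1^{-1}b|\le Ln^{\theta/2},\qquad\|P_1\nu\|_*^2\le Ln^{\theta-1}.$$

*Proof.* Let $z$ be a leading unit eigenvector of $G'B_\theta G$, and put $\xi=Gz$. Thus $\xi'B_\theta\xi\ge2-\theta$. Write $x=tz+y$ with $y\perp z$. Under the law of $X$, the coordinate $t$ is independent of $y$ and has the standard normal density $\varphi$.

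Fix $y$ with $|y|\le1$, and put $m_t=m(y)+t\xi$. All bounds below are uniform in $y$. Let
$$\beta(u)=(P_1^{-1}b)(u)\,I(|u|\le\log n),$$
so that $\sup|\beta|+\|\beta\|_{L^2}\le L$.

*Step 1: splitting the coefficients.* Let $\tilde e_k=\lambda_k^{-\theta}\gamma_\theta P_\theta e_k$. This is a Schwartz function, and $P_\theta\tilde e_k=e_k$ by Lemma 1.

Write $\partial_\xi e_k=\sum_{k'}\Gamma_{kk'}e_{k'}$. The matrix $\Gamma$ is skew-symmetric. Its entries are $O\{(1+|k|)^{1/2}\}$, and they vanish unless $k$ and $k'$ differ by one in a single coordinate. Since $P_\theta$ is injective and commutes with differentiation, we also have $\partial_\xi\tilde e_k=\sum_{k'}\Gamma_{kk'}\tilde e_{k'}$.

Let $U_+=\{u:(u-m_0)'B_\theta\xi\le0\}$, where $m_0=m(y)$, and let $U_-$ be its complement. Define
$$c_k^\pm(t)=\int_{U_\pm}(P_\theta\beta)(u)\,\tilde e_k(u-m_t)\,du.$$
Then $c_k=c_k^++c_k^-$ is the coefficient of $\beta$ on $e_k(\cdot-m_t)$. With dots denoting derivatives in $t$,
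$$\dot c_k^\pm=-\sum_{k'}\Gamma_{kk'}c_{k'}^\pm. \tag{C.2}$$

If $u\in U_\pm$ and $\pm t\ge0$, expanding the quadratic form gives
$$\gamma_\theta(u-m_t)\le\gamma_\theta(u-m_0)\,e^{-(2-\theta)t^2/2}.$$
Cauchy–Schwarz in $L^2\{\gamma_\theta(\cdot-m_t)\}$ and Lemma 1 now yield
$$|c_k^\pm(t)|\le L\lambda_k^{-\theta/2}e^{-(2-\theta)t^2/4}\qquad(\pm t\ge0). \tag{C.3}$$

*Step 2: differentiating a partial sum.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\chi_k(t)=\chi\{\log(n\lambda_k)-t^2/2\},\qquad F_\pm(t,u)=\sum_k\chi_k(t)\,c_k^\pm(t)\,e_k(u-m_t).$$
These sums have at most $L$ terms, and they vanish for $t^2\ge2\log n$. By (C.2) and skew-symmetry,
$$\partial_tF_\pm=\sum_kq_k^\pm(t)\,e_k(u-m_t),\qquad q_k^\pm=\dot\chi_kc_k^\pm+\sum_{k'}(\chi_{k'}-\chi_k)\,\Gamma_{kk'}c_{k'}^\pm.$$

In a non-zero term, every index involved satisfies
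$$|\log(n\lambda_k)-t^2/2|\le1+\max_j\omega_j.$$
So at most $L$ indices contribute, and for each of them $\lambda_k\asymp e^{t^2/2}/n$. Substituting this into (C.3) gives
$$|q_k^\pm(t)|\le Ln^{\theta/2}e^{-\theta t^2/4}e^{-(2-\theta)t^2/4}\le Ln^{\theta/2}\varphi(t)\qquad(\pm t\ge0). \tag{C.4}$$

*Step 3: concealing the partial sum.* Let $F=F_++F_-$. Define $\nu_1=-\partial_tF_+/\varphi(t)$ for $t>0$, and $\nu_1=\partial_tF_-/\varphi(t)$ for $t\le0$. Then
$$\int\nu_1\varphi(t)\,dt=F(0,\cdot).$$
By (C.4), $\sup|\nu_1|\le Ln^{\theta/2}$. By Lemma 1,
$$\int(P_1\nu_1)^2\,\gamma_1(d-m_t)\,\mathrm dd=\sum_k\lambda_k\{q_k^\pm/\varphi(t)\}^2\le Ln^{\theta-1}e^{t^2/2}.$$
Integrating against $\varphi$ over $t^2\le2\log n$ gives at most $Ln^{\theta-1}$.

*Step 4: concealing the remainder.* Define
$$\nu_2=I(0\le t\le1)\,\{\beta-F+(1-t)\,\partial_tF\}/\varphi(t).$$
Integration by parts gives $\int\nu_2\varphi(t)\,dt=\beta-F(0,\cdot)$.

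Since $\sum_kc_k^2\le L$, we have $\sup|\nu_2|\le L$. For each $t$, the coefficients of $\nu_2$ on $e_k(\cdot-m_t)$ have sum of squares at most $L$, and they vanish unless $\lambda_k\le C/n$. Lemma 1 gives
$$\int(P_1\nu_2)^2\,\gamma_1(d-m_t)\,\mathrm dd\le L/n.$$

*Step 5: assembly.* Put
$$\nu(u,x)=(\nu_1+\nu_2)\frac{I(|y|\le1)}{\Pr(|y|\le1)}+(P_1^{-1}b-\beta)(u).$$
The first two claims follow from Steps 3 and 4. For the third, it remains to bound $\|P_1(P_1^{-1}b-\beta)\|_*^2$. By Jensen's inequality, this is at most the expectation of a fixed polynomial in a fixed normal vector, over the event that its norm exceeds $\log n$. That expectation is $O(1/n)$. ∎

### C.3 Completion of the Proof

Let $\kappa>\kappa(\ell)$. If $\kappa(\ell)=1/2$, take any $v$ with $\ell'v=1$, and set $\delta_a=b_a'v$.

Otherwise $s<\infty$. By (5), there is a $v$ with $\ell'v=1$ that is orthogonal to $\mathcal L_a$ whenever $\kappa_a>\kappa(\ell)$. For those patterns set $\delta_a=0$.

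Choose $\theta$ with $2\kappa(\ell)<\theta<\min(2\kappa,1)$. Every remaining pattern has $\|G_a'B_\theta G_a\|>2-\theta$ at index $s$, and hence at some $s_0>s$. For these patterns, apply Lemma 4 to $b_a'v$ and put $\delta_a=P_1\nu$. By Lemma 2(i),
$$\sup_x\|\delta_a(\cdot,x)-b_a'v\|_M\le Ln^{\theta/2}.$$

In either case take $\Delta=2n^{-\kappa}$. The perturbation then tends to zero in $\|\cdot\|_M$, and (C.1) tends to zero. This proves that $\varepsilon_n(\ell)\ge n^{-\kappa}$ for large $n$.

For the last assertion, write $\Delta_n\delta^{(n)}$ for the perturbation at sample size $n$. Choose $n_1<n_2<\cdots$ so sparse that $\mu=\sum_j\iota_j\Delta_{n_j}\delta^{(n_j)}$ defines a law in $\mathcal P$ for every binary sequence $\iota$. Changing $\iota_j$ alone moves the target by $2n_j^{-\kappa}$. It changes the law of $n_j$ observations by $o(1)$ in total variation, uniformly in the other coordinates.

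If the $\iota_j$ are fair coin tosses, the average probability of an error of at least $n_j^{-\kappa}$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed $\iota$ has upper limit at least $1/2$. ∎

## Appendix D. Proof of Theorem 2

The upper bound is Section B.2 with $\theta=1$.

For the converse, choose $v$ with $\ell'v=1$ that is orthogonal to $\mathcal L_a$ whenever $\tau_a^2<1$. Fix a pattern with $\tau_a^2\ge1$. Let $\mathcal R$ be the span of the functions $c(x)\cos(\zeta'd)$ and $c(x)\sin(\zeta'd)$, where $c$ is bounded, $Ec(X)=0$, and $|\zeta|\le\min(1,\inf_{N\ge1}M_N^{1/N})$. Each $r\in\mathcal R$ satisfies $Er(d,X)=0$ and $\sup_x\|r(\cdot,x)\|_M<\infty$.

We claim that $\mathcal R$ is dense for $\|\cdot\|_*$. Let $w$ be orthogonal to $\mathcal R$. For each admissible $\zeta$, the integral
$$\int w(d,x)\,e^{\mathrm i\zeta'd}\varphi_\Sigma\{d-m(x)\}\,\mathrm dd$$
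is almost surely constant in $x$. For almost every $x$ it is also entire in $\zeta$. Using a countable dense set of admissible $\zeta$ and uniqueness of Fourier transforms, we obtain $w(d,x)\varphi_\Sigma\{d-m(x)\}=h(d)$ almost everywhere, for some function $h$. Hence
$$\|w\|_*^2=\int h(d)^2\,E\big[1/\varphi_\Sigma\{d-m(X)\}\big]\,\mathrm dd.$$
The expectation is infinite for every $d$. Indeed, along a leading eigenvector of $G'\Sigma^{-1}G$, its integrand is proportional to $\exp\{(\tau_a^2-1)t^2/2+c_1t\}$ for some $c_1$. Thus $h=0$, which proves the claim.

Given $\eta>0$, we can therefore choose $\delta_a\in b_a'v+\mathcal R$ on these patterns, and $\delta_a=0$ on the others, so that $\sum_a\|\delta_a\|_*^2\le\eta$. Section C.1 with $\Delta=\sigma_Y(n\eta)^{-1/2}$ gives
$$\liminf_nn^{1/2}\varepsilon_n(\ell)\ge\frac{\sigma_Y}{2\eta^{1/2}}.$$
Let $\eta\to0$. ∎

## Appendix E. Proof of Theorem 3

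Rescale the dose so that $\sigma=1$. Write $m(x)=m_0+\tau t$, where $t$ is a standard normal coordinate of $x$ and $\tau^2=R^2/(1-R^2)>1$. The mean $EY(0,0)$ is estimable at the root-$n$ rate by Section B.2, so it suffices to treat $\int E\mu_1(d,X)\,H(\mathrm dd)$.

### E.1 A Growth Formula

For a working index $s_0$, let $g=P_1H$. For $0<\theta<1$ we have $g=P_\theta h_\theta$, where $h_\theta=H*\varphi_{v_\theta}$ and $v_\theta=V_1-V_\theta>0$.

Compact support gives $|h_\theta(u)|\le\exp\{-u^2/(2v_\theta)+C(1+|u|)\}$. For large $|u|$, the mass near the nearer end of the support dominates. The sign condition on $H$ then gives the reverse inequality, with $-C$ in place of $C$.

Regard $g_k$ as a function of $m=m(x)$. Lemma 1 and completion of the square give, for large $|m|$,
$$Z(\theta,m):=\sum_k\lambda_k^{-\theta}g_k^2=\int\frac{h_\theta(u)^2}{\gamma_\theta(u-m)}\,du=\exp\{B_\theta^\circ m^2/2+O(|m|)\}, \tag{E.1}$$
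where
$$B_\theta^\circ=\frac{B_\theta}{1-B_\theta v_\theta/2}=1-\frac{\tanh\{(1-\theta)\omega/2\}}{\tanh(\omega/2)}.$$
The last equality, and convergence of the integral, follow from
$$1-B_\theta v_\theta/2=\frac{\cosh(\theta\omega/2)\cosh\{(1-\theta)\omega/2\}}{\cosh(\omega/2)}\in(0,1).$$

The first expression shows that $B_\theta^\circ>B_\theta$. Concavity of $\tanh$ shows that $B_\theta^\circ<\theta$. At $s_0=s$, the number $2\kappa^\circ$ is the root of $\tau^2B_\theta^\circ=2-\theta$, so these inequalities give the stated ordering of exponents.

### E.2 Upper Bound

If $\theta<2\kappa^\circ$, then $\tau^2B_\theta^\circ<2-\theta$ for some $s_0<s$. By (E.1), condition (B.1) holds. Lemma 3 then gives error $n^{-\theta/2+o(1)}$ for $\int g\,E\nu(\cdot,X)=\int E\mu_1(\cdot,X)\,\mathrm dH$.

### E.3 Lower Bound

Take $s_0>s$, and let $\theta$ solve $\tau^2B_\theta^\circ=2-\theta$. Let $\rho>0$ be the derivative of $B_\theta^\circ$ at this root.

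Give index $k$ the probability $\lambda_k^{-\theta}g_k^2/Z(\theta,m)$. Then $-\log\lambda_k$ has moment generating function $z\mapsto Z(\theta+z,m)/Z(\theta,m)$. By (E.1) and Chernoff's bound, $-m^{-2}\log\lambda_k\to\rho/2$ in probability as $m\to\infty$. Only $O(m^2)$ indices lie in this range. So there is a measurable choice $k=k(m)$ with
$$\lambda_k=e^{-\{\tau^2\rho+o(1)\}t^2/2},\qquad|g_k|\ge\lambda_k^{\theta/2}e^{\{2-\theta-o(1)\}t^2/4}.$$

Fix $\epsilon>0$, and define $t_n>0$ by $(1+\tau^2\rho)t_n^2/2=(1+\epsilon)\log n$. On $[t_n,t_n+1]$ we have $\lambda_k\varphi(t)=n^{-1-\epsilon+o(1)}$. Put
$$\nu(u,x)=c_0\operatorname{sign}(g_k)\,e_k\{u-m(x)\}\,I(t_n\le t\le t_n+1).$$
For a small constant $c_0>0$, Lemma 2(i) shows that $\mu_1=P_1\nu$ and $\mu_0=0$, with normal errors, define a law in $\mathcal P^\circ$.

By Lemma 1, $n\|P_1\nu\|_*^2=n^{-\epsilon+o(1)}$, so the divergence from the law with $\mu=0$ tends to zero. The targets of the two laws differ by
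$$c_0\int_{t_n}^{t_n+1}|g_k|\,\varphi(t)\,dt\ge n^{-o(1)}\int_{t_n}^{t_n+1}\{\lambda_k\varphi(t)\}^{\theta/2}\,dt=n^{-(1+\epsilon)\theta/2-o(1)}.$$
Apply the two-point argument, and then let $\epsilon\downarrow0$ and $s_0\downarrow s$, so that $\theta\to2\kappa^\circ$. ∎
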